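# A Trichotomy for the Number of Reachability Calls in LTL Control Synthesis of Finite Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logic trees (TLT) approximate a linear temporal logic (LTL) specification with a number of reachable-set and invariant-set computations that depends only on the formula. We determine how many such computations an exact answer needs. An algorithm sees a finite system with $N$ states only through the TLT operators, which return sets of states. It may apply them adaptively to arbitrary sets, and all other computation is free. For deterministic algorithms that decide whether a fixed formula can be enforced from an initial state, we prove that the optimal worst-case number of calls is $O(1)$, or $\Theta(N)$, or between $\Omega(N^2/\log N)$ and $N^2(\log N)^{O(1)}$. A decidable condition on the formula tells which case holds. The nearly quadratic class contains formulae as short as $\Box\Diamond a\wedge\Diamond\Box b$ and $\Box\Diamond(a\wedge\bigcirc b)$. The linear lower bound also holds for randomized algorithms. For model checking, $N$ calls always suffice, and $\Diamond\Box a$ already needs $\Omega(N)$.

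## I. Introduction

Reachability solvers are among the most developed tools for uncertain dynamical systems, so it is attractive to reduce richer specifications to them. Gao et al. [1] do this for LTL. Their temporal logic trees combine reachable sets and invariant sets, without building an abstraction, to address two questions:

- *model checking*: do all trajectories from an initial state satisfy the formula?
- *control synthesis*: can a controller enforce the formula against every disturbance?

The resulting tests are approximate. This paper asks what it costs to make them exact on finite systems, if the same solvers remain the only access to the dynamics.

### A. Related Work

Jiang et al. [2] study how intersections in a controlled TLT can spoil its approximation. Hirsch et al. [3] give sufficient conditions for a two-player task to decompose exactly into reach-avoid problems. In logic, it is classical that some LTL properties cannot be written in CTL [4], [5]. Laroussinie et al. [6] show that the controlled "next", "always" and "until" do not express the controlled "release", and hence not "weak until". These results concern fixed expressions.

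For adaptive algorithms, Chatterjee et al. [7] prove that safety, Büchi and co-Büchi objectives on graphs need $\Omega(N)$ one-step operations. Parys [8] gives an $\Omega(n^2/\log n)$ lower bound on the evaluations of a monotone function on $n$ bits that are needed to compute two nested fixed points. Upper bounds for deeper nesting appear in [9], [10].

The bounds of [7] and [8] are the closest to ours, and we use both. They count single steps, and they do not hold in general once a call returns a whole fixed point. Safety then takes one call, and a Büchi game takes $O(N)$ calls. We identify exactly the formulae for which each bound survives.

### B. Motivations

First, an inexpressibility result leaves open many ways to improve a TLT. One could grow the tree after inspecting its nodes, or call the solver on sets unrelated to the labels. A lower bound for the approach should cover these options.

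Second, an explicit transition graph can be recovered with one call per state. An abstraction-free method should be measured against that cost.

Third, TLTs are meant to absorb new requirements online by reusing earlier sets. It is useful to know how much such reuse can save when exactness is required.

### C. Contributions

All results concern finite systems accessed through operators that return state sets. The formula is fixed, and constants may depend on it.

(1) We prove that model checking takes at most $N$ calls, and that $\Diamond\Box a$ needs $\Omega(N)$ calls even with randomization (Theorem IV.1).

(2) Our main result classifies every LTL formula by the number of calls that deterministic control synthesis needs. This number is constant, linear, or quadratic up to logarithmic factors (Theorem V.1). We give the classification for the operators of [1], and also for these operators together with a weak-until solver.

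(3) The main tool is a gadget of constant size, which we call a *shield* (Lemma V.5). It transmits winning and losing, but no fixed-point operator in the library can see through it.

### D. Organization

Section II fixes the model, and Section III introduces the conditions on formulae. Sections IV and V treat model checking and control synthesis. Section VI classifies some specifications, and Section VII lists open questions. Appendix A proves the form of Parys's bound that we need.

## II. Preliminaries

### A. Controlled Transition Systems

A system has finite sets $\mathbb S$ of states and $\mathbb U$ of inputs, successor sets $\mathsf{Post}(x,u)\subseteq\mathbb S$, an initial state $x_0$, and a labelling $L:\mathbb S\to\Sigma=2^{\mathcal{AP}}$. An input $u$ is admissible at $x$ if $\mathsf{Post}(x,u)\ne\emptyset$, and every state has an admissible input. We write $\mathsf{Post}(x)=\bigcup_u\mathsf{Post}(x,u)$. An uncontrolled system is one with a single input.

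We view a system as a game. The *controller* picks an admissible input, and then the *disturbance* picks a successor. Both may use the whole history. The controller can *force* a set $\Omega$ at $x$ if some admissible $u$ has $\mathsf{Post}(x,u)\subseteq\Omega$. The disturbance can force $\Omega$ exactly when the controller cannot force $\mathbb S\setminus\Omega$.

### B. Reachability Analysis

Let $\mathsf{Pre}^{\rm c}(\Omega)$ be the set of states at which the controller can force $\Omega$, and put

$$\mathsf{Pre}^{\rm m}(\Omega)=\{x:\mathsf{Post}(x)\subseteq\Omega\},\qquad \mathsf{Pre}^{\rm M}(\Omega)=\{x:\mathsf{Post}(x)\cap\Omega\neq\emptyset\}.$$

The iterations of [1] compute extremal solutions of

$$V=\Omega_2\cup(\Omega_1\cap\mathsf{Pre}(V)).\tag{1}$$

For the three one-step operators, the least solutions are $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$, $\mathcal R^{\rm m}(\Omega_1,\Omega_2)$ and $\mathcal R^{\rm M}(\Omega_1,\Omega_2)$. The greatest solutions with $\Omega_2=\emptyset$ are $\mathcal{RCI}(\Omega_1)$, $\mathcal{RI}(\Omega_1)$ and $\mathcal I(\Omega_1)$. These nine operators form the *basic library*.

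The *extended library* also contains $\mathcal W^{\rm c}(\Omega_1,\Omega_2)$, the greatest solution for $\mathsf{Pre}^{\rm c}$ with arbitrary $\Omega_2$. The sets $\mathcal R^{\rm c}$ and $\mathcal W^{\rm c}$ are the controller's winning sets for "$\Omega_1$ until $\Omega_2$" and "$\Omega_1$ weak-until $\Omega_2$".

**Definition II.1.** A *reachability algorithm* receives $\mathbb S$, $L$ and $x_0$. In one *call*, it chooses an operator of the library and arbitrary subsets of $\mathbb S$ as arguments, and it receives the resulting set. Calls may depend on earlier answers. Only calls are counted.

Building a TLT is such an algorithm, with a number of calls independent of the system. We will use the following standard fact.

**Lemma II.1.** Let $V$ be the least (greatest) solution of (1), and let $K\subseteq\mathbb S$. Freeze the membership of the states outside $K$ as in $V$. Then $V\cap K$ is the least (greatest) solution of the remaining equations.

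*Proof.* The set $V\cap K$ solves them. If a proper subset $V'$ did too, the right side of (1) would map $V'\cup(V\setminus K)$ to a subset of itself. By the Knaster–Tarski theorem, this contradicts the minimality of $V$. The other case is dual. ∎

### C. LTL

Let $[\![\varphi]\!]\subseteq\Sigma^\omega$ be the language of a formula $\varphi$. For $R\subseteq\Sigma^\omega$, let $\mathsf{Win}(R)$ be the set of states from which the controller can ensure that the trace lies in $R$. The trace includes the label of the first state.

We use only that $[\![\varphi]\!]$ is $\omega$-regular, together with the following facts [11]. Such a language has a deterministic parity automaton, in which a run is accepting if its largest recurring priority is even. If the language is nonempty, it contains an ultimately periodic word. Finite parity games are determined with positional strategies.

## III. Loops of a Specification

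For a finite word $v$, let $v^{-1}R=\{w:vw\in R\}$. The *residuals* of $\varphi$ are the finitely many languages $v^{-1}[\![\varphi]\!]$. A play *has residual* $v^{-1}[\![\varphi]\!]$ at a state if $v$ is the trace read before that state.

**Definition III.1.** A *loop* at a residual $R$ is a nonempty finite word $z$ with $z^{-1}R=R$. Its *verdict* is accepting if $z^\omega\in R$, and rejecting otherwise.

**Lemma III.1.** If $R$ has a loop, then it has a loop $g$ with the following property. Consider the infinite products of loops at $R$ that have infinitely many terms equal to $g$. Either all of them lie in $R$, or none does.

*Proof.* Take a deterministic parity automaton for $R$, and let $Q_R$ be the set of its states whose language is $R$. Reading loops defines a transitive directed graph on $Q_R$. For a bottom strongly connected component $K$, let $\pi_K$ be the largest priority met when a loop is read from a state of $K$.

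From any one state of $Q_R$, some loop enters a bottom component $K$ and then meets $\pi_K$. Treat the states one after another, each time appending such a loop for the state currently reached. This gives one loop $g$ that works from all of $Q_R$.

On a product with infinitely many terms $g$, the largest recurring priority is therefore some $\pi_K$. All the $\pi_K$ have the same parity, because $g^\omega$ is accepted from all states of $Q_R$ or from none. ∎

We call the verdict of $g$ the *dominant verdict* at $R$. It does not depend on the choice of $g$, as the word $(gg')^\omega$ shows for two choices $g,g'$.

**Definition III.2.** A loop at $R$ is *recessive* if its verdict is not the dominant one. A loop $z$ at $R$ with letter set $B$ is *plain* if the following hold:

- **(P1)** $\sigma^{-1}R=R$ for all $\sigma\in B$;
- **(P2)** $B^\omega\subseteq R$ or $B^\omega\cap R=\emptyset$;
- **(P3)** if $z$ is accepting, then $\sigma^{-1}R\subseteq R$ for all $\sigma\in\Sigma$.

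For the extended library, (P3) is omitted.

Informally, a plain loop amounts to waiting in a region, where the order of the labels does not matter. A recessive loop is one whose verdict is overturned by recurring interruptions.

**Remark III.1.** It is decidable whether $\varphi$ has a non-plain loop, and whether it has a non-plain recessive loop. The relevant data of a word are its letter set and, for each automaton state, the state reached and the largest priority met. These data form a finite computable monoid. The proof of Lemma III.1 is effective, and (P1)–(P3) are inclusions between $\omega$-regular languages. □

## IV. Model Checking via Reachability Calls

**Problem IV.1.** Given an uncontrolled system with $N$ states, decide whether every trajectory from $x_0$ satisfies $\varphi$.

**Theorem IV.1.** With either library, $N$ calls suffice for every $\varphi$. For $\varphi=\Diamond\Box a$, every algorithm needs $\Omega(N)$ calls in the worst case, even if it is randomized and may err with probability $1/3$.

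*Proof.* The calls $\mathsf{Pre}^{\rm M}(\{x\})$ reveal the transition graph.

For the lower bound we adapt the nested graphs of [7]. Let $\theta_1,\dots,\theta_n$ be bits. Level $i$ consists of a state $p_i$ labelled $\emptyset$ and a state $q_i$ labelled $\{a\}$. It has edges $p_i\to q_i$ and $q_i\to q_i$, and it has the edge $q_i\to p_i$ exactly when $\theta_i=1$. Every state also has edges to all states of higher levels. All trajectories from $p_1$ satisfy $\Diamond\Box a$ if and only if all bits are zero.

Up to complementation, every call asks for $\mathsf{Pre}^{\rm M}(\Omega)$, or for an extremal solution $V$ of (1) with $\mathsf{Pre}^{\rm M}$. The first depends only on $\theta_j$, where $j$ is the highest level that meets $\Omega$.

For the second, the highest level $j$ that meets $V$ does not depend on the bits. For the least solution, it is the highest level that meets $\Omega_2$. For the greatest, it is the highest level that meets $\Omega_2$ or has $q_j\in\Omega_1$. If no such level exists, the answer is empty. Below level $j$, the set $V$ agrees with $\Omega_1\cup\Omega_2$. On level $j$, it is determined by $\theta_j$, by Lemma II.1.

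So each call can be answered by reading one bit. Computing the OR of $n$ bits with bounded error takes $\Omega(n)$ reads. ∎

## V. Control Synthesis via Reachability Calls

### A. The Trichotomy

**Problem V.1.** Given a system, decide whether $x_0\in\mathsf{Win}([\![\varphi]\!])$.

Let $C_\varphi(N)$ be the least worst-case number of calls with which a deterministic algorithm solves this problem on all systems with at most $N$ states.

**Theorem V.1.** Fix an LTL formula $\varphi$ and either library.

1. If every loop is plain, then $C_\varphi(N)=O(1)$.
2. If some loop is not plain but every recessive loop is plain, then $C_\varphi(N)=\Theta(N)$.
3. If some recessive loop is not plain, then $C_\varphi(N)=\Omega(N^2/\log N)$ and $C_\varphi(N)=O(N^2\log^\kappa N)$, where $\kappa$ depends only on $\varphi$.

The upper bounds hold for computing the whole winning set. In cases 2 and 3, randomized algorithms with error probability at most $1/3$ need $\Omega(N)$ calls.

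### B. Upper Bounds

For $B\subseteq\Sigma$, let $\mathbb S_B$ be the set of states with label in $B$. For a family $V=(V_R)$ of state sets indexed by residuals, put

$$\mathcal P_R(V)=\bigcup_{\sigma\in\Sigma}\mathbb S_{\{\sigma\}}\cap\mathsf{Pre}^{\rm c}(V_{\sigma^{-1}R}).$$

Then $\mathsf{Win}(R)=\mathcal P_R(\mathsf{Win})$. We process the strongly connected components of the graph with edges $R\to\sigma^{-1}R$ from the bottom up. While a component $\mathcal C$ is processed, $V_R$ is held at the known set $\mathsf{Win}(R)$ for every $R$ below $\mathcal C$.

The first lemma lets $\mathcal{RCI}$ replace $\mathcal W^{\rm c}$. We use it together with the observation that, for an accepting loop at $R$, condition (P3) gives $v^{-1}R\subseteq R$ for all words $v$.

**Lemma V.1.** Let $B$ be the letter set of an accepting plain loop at $R$.

1. If $T\subseteq\mathsf{Win}(R)$, then $\mathcal{RCI}(\mathbb S_B\cup T)\subseteq\mathsf{Win}(R)$.
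2. If $E\subseteq T\subseteq\mathsf{Pre}^{\rm c}(T)$, then $\mathcal W^{\rm c}(\mathbb S_B,E)\subseteq\mathcal{RCI}(\mathbb S_B\cup T)$.

*Proof.* For part 1, the controller stays in the invariant set until it meets $T$. The residual is still $R$ by (P1), so it can then switch to a winning strategy. If it never meets $T$, the trace lies in $B^\omega\subseteq R$. For part 2, the set $\mathcal W^{\rm c}(\mathbb S_B,E)\cup T$ is a robust controlled invariant subset of $\mathbb S_B\cup T$. ∎

**Lemma V.2.** If every loop is plain, then $O(1)$ calls suffice.

*Proof.* By (P1), every component is a single residual $R$. Let $B=\{\sigma:\sigma^{-1}R=R\}$. The set $E=\mathcal P_R(\mathsf{Win})\setminus\mathbb S_B$ involves only lower residuals, so it takes $O(1)$ calls. If $B=\emptyset$, then $\mathsf{Win}(R)=E$.

Otherwise, apply (P2) to a loop that lists $B$. If $B^\omega\cap R=\emptyset$, then $\mathsf{Win}(R)=\mathcal R^{\rm c}(\mathbb S_B,E)$. If $B^\omega\subseteq R$, then $\mathsf{Win}(R)=\mathcal W^{\rm c}(\mathbb S_B,E)$.

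To handle the last case in the basic library, let $T$ be the union of $E$ and the sets $\mathsf{Win}(R')$ for all $R'\ne R$ reachable from $R$. Then $T\subseteq\mathsf{Pre}^{\rm c}(T)$, and $T\subseteq\mathsf{Win}(R)$ by (P3). Lemma V.1 gives $\mathsf{Win}(R)=\mathcal{RCI}(\mathbb S_B\cup T)$. ∎

The next algorithm is a variant of the generalized Büchi iteration of Emerson and Lei [12].

**Lemma V.3.** If every recessive loop is plain, then $O(N)$ calls suffice.

*Proof.* A component without loops takes one evaluation of $\mathcal P_R$. Let $\mathcal C$ be a component with loops.

*Step 1: the winning condition inside $\mathcal C$.* The dominant verdict is the same throughout $\mathcal C$. Indeed, let $v$ lead from $R$ to $R'$ and $v'$ lead back, and take $g,g'$ from Lemma III.1 at $R,R'$. Then $(gvg'v')^\omega\in R$ if and only if $(g'v'gv)^\omega\in R'$.

Call $(R,B)$ a *block* if $R\in\mathcal C$ and $B$ is the letter set of a recessive loop at $R$. A position of a word is *in* the block if its residual is $R$ and its letter is in $B$. We claim that a word whose residuals stay in $\mathcal C$ gets the dominant verdict, unless it eventually stays in one block.

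For each starting residual, the counterexamples form an $\omega$-regular set. If this set were nonempty, it would contain a word $vz^\omega$ in which $z$ is a loop at the residual reached by $v$. This loop is recessive, and hence plain. So the word eventually stays in a block, a contradiction.

*Step 2: the dominant verdict is accepting.* We show that $(\mathsf{Win}(R))_{R\in\mathcal C}$ is the greatest fixed point of

$$\Psi_R(V)=\mathcal P_R(V)\cap\bigcap_{B:\,(R,B)\text{ a block}}\mathcal R^{\rm c}\big(\mathbb S_B,\ \mathcal P_R(V)\setminus\mathbb S_B\big).$$

For a block $(R,B)$, a strategy that enforces $R$ must leave $\mathbb S_B$, by (P2). By (P1), it first does so at a state of $\mathsf{Win}(R)$. Hence $\mathsf{Win}\subseteq\Psi(\mathsf{Win})$.

Conversely, let $V=\Psi(V)$. The controller plays in rounds and serves the blocks cyclically. A round starts in $V_R$, where $R$ is the current residual. If the block being served is $(R,B)$ for this same $R$, the controller first moves through $\mathbb S_B$ to $\mathcal P_R(V)\setminus\mathbb S_B$, which leaves the residual unchanged. In either case the play is now in $\mathcal P_R(V)$, at a position outside the served block. One more step starts the next round. If there are no blocks, each round is just this step.

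If the residual leaves $\mathcal C$, the state is winning for the new residual. Otherwise the play leaves every block infinitely often, and it is accepted by Step 1. Thus $V\subseteq\mathsf{Win}$.

The downward iteration of $\Psi$ stabilizes within $N|\mathcal C|+1$ steps, each of $O(1)$ calls.

*Step 3: the dominant verdict is rejecting.* Apply Step 2 to the disturbance and the complementary language, and take complements. By determinacy, $\mathsf{Win}$ is the least fixed point of

$$\Psi_R(V)=\mathcal P_R(V)\cup\bigcup_{B:\,(R,B)\text{ a block}}\mathcal W^{\rm c}\big(\mathbb S_B,\ \mathcal P_R(V)\setminus\mathbb S_B\big).$$

This settles the extended library.

For the basic library, let $T_R(V)=\bigcup_{v\in\Sigma^*}\mathcal P_{v^{-1}R}(V)$. Define a monotone map $\Psi'$ by replacing each $\mathcal W^{\rm c}$ term with $\mathcal{RCI}(\mathbb S_B\cup T_R(V))$. By (P3) and part 1 of Lemma V.1, $\Psi'(\mathsf{Win})\subseteq\mathsf{Win}$. So the least fixed point $V'$ of $\Psi'$ lies within $\mathsf{Win}$.

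Let $V^k$ be the increasing iterates of $\Psi$ from the empty family. A state of $V^{k+1}_R$ lies in $\mathcal P_R(V^k)$, or in $\mathbb S_B\cap\mathsf{Pre}^{\rm c}(V_R^{k+1})$ for some block $(R,B)$. Hence $V^k_R\subseteq\mathcal P_R(V^k)$ for all $k$, and this also holds below $\mathcal C$. It follows that $T_R(V^k)\subseteq\mathsf{Pre}^{\rm c}(T_R(V^k))$.

Part 2 of Lemma V.1 now gives $\Psi(V^k)\subseteq\Psi'(V^k)$. By induction, $V^k\subseteq V'$ for all $k$. So $V'=\mathsf{Win}$, and iterating $\Psi'$ takes $O(N)$ calls. ∎

The general upper bound is a consequence of known work on parity games.

**Lemma V.4.** If $\varphi$ has a deterministic parity automaton with priorities in $\{1,\dots,2\kappa\}$, then $O(N^2\log^\kappa N)$ calls suffice.

*Proof.* We use the following result of [13] and [14, Theorem 2.2 and Section 4.1]. For fixed $\kappa$ and every $M$, there is a deterministic safety automaton with $O(M\log^\kappa M)$ states and two properties. It accepts the priority sequence of every infinite path in any graph with at most $M$ vertices whose cycles all have even largest priority. It rejects every sequence that violates the parity condition.

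Let $M$ be $N$ times the size of the parity automaton, and compose the two automata. The result is a safety automaton over $\Sigma$ with $O(N\log^\kappa N)$ states and some transition function $\delta$. Its language lies within $[\![\varphi]\!]$. It also contains all traces of a positional winning strategy in the product parity game. So both languages have the same winning set.

That set is the component, at the initial automaton state, of the greatest solution of

$$V_e=\bigcup_\sigma\mathbb S_{\{\sigma\}}\cap\mathsf{Pre}^{\rm c}(V_{\delta(e,\sigma)}),$$

where $V_e=\emptyset$ at rejecting states. In the downward iteration, each $V_e$ takes at most $N+1$ values. Storing the answers, we need one call per value. ∎

### C. Construction of Shields

We specify systems by what the players can force. Give each state $x$ an upward-closed family $\mathcal F_x$ of subsets of $\mathbb S$, with $\mathbb S\in\mathcal F_x$ and $\emptyset\notin\mathcal F_x$. Take the nonempty subsets of $\mathbb S$ as inputs, and put

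$$\mathsf{Post}(x,u)=u\ \text{ if }u\in\mathcal F_x,\qquad \mathsf{Post}(x,u)=\mathbb S\ \text{ otherwise}.\tag{2}$$

The controller can then force exactly the sets in $\mathcal F_x$. By duality, we may prescribe the family of the disturbance instead. Since $\mathsf{Post}(x)=\mathbb S$, the six uncontrolled operators reveal nothing about the families.

Most states will be described by an *owner* and a nonempty list of *edges*. The owner can force the sets that contain some endpoint of these edges. The opponent can force the sets that contain all the endpoints. Thus either player can make the play follow the edges, and we assume that the player under discussion does so.

A *path* is a sequence of states with one edge each. A *tail* is a path that ends in a cycle and spells a given ultimately periodic word.

**Definition V.1.** Let $z$ be a loop at $R$. Let $P$ be the controller if $z$ is accepting, and the disturbance otherwise.

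A *shield* for $z$ is built on a path $s_1,\dots,s_\ell$ that spells a loop $\bar z$ at $R$ with the verdict of $z$. The *entry* is $s_1$, and $s_\ell$ leads to an outside state $s_{\ell+1}$, the *exit*. Further edges may be added from the $s_j$ to $s_1$ or into tails. We require two properties.

- **(S1)** For every controlled fixed-point operator of the library, whether $s_1$ belongs to the answer is determined by the arguments of the call. It does not depend on the transitions outside the shield and its tails.
- **(S2)** Suppose a play enters with residual $R$, and one player moves *forward*, from $s_j$ to $s_{j+1}$, at all the states it owns. Then the play either never reaches the exit and is won by that player, or reaches the exit after spelling a loop at $R$. If that player is $P$, this loop is a power of $\bar z$.

**Lemma V.5.** Every non-plain loop has a shield.

*Proof.* Let $B$ be the letter set of $z$, and let $V$ be the answer to a call, that is, an extremal solution of (1). By Lemma II.1, the membership of the tail states in $V$ is determined by the arguments.

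The edges from $s_1,\dots,s_{j-1}$ end in $\{s_1,\dots,s_j\}$ or in tails. So, again by Lemma II.1, (S1) follows once the membership of any one of $s_1,\dots,s_\ell$ is determined. This is immediate if one of them lies in $\Omega_2$ or outside $\Omega_1$. When checking (S1), we may therefore assume that all of them lie in $\Omega_1\setminus\Omega_2$.

*Case 1: (P1) fails.* Put $\bar z=z$, and let $R_j$ be the residual after its first $j$ letters. Since $R_\ell=R$ and (P1) fails, $R_1,\dots,R_\ell$ are not all equal. Choose $i,j$ and an ultimately periodic $w\in R_i\setminus R_j$. Let $\tau$ start a tail for $w$. Give $s_i$ to the disturbance and $s_j$ to the controller, and add an edge from each to $\tau$.

Whoever takes the added edge loses, which gives (S2). If $\tau\in V$, then $s_j\in V$. If $\tau\notin V$, then $s_i\notin V$. This gives (S1).

*Case 2: (P1) holds and (P2) fails.* Every word in $B^+$ is a loop at $R$, and its verdict is unchanged by rotation and by taking powers. We claim that some $\bar z\in B^+$ has the verdict of $z$ and has a nonempty prefix $y$ with the opposite verdict.

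Suppose not. Let $Z$ be the set of words with letter set exactly $B$ and with the verdict of $z$. For $v\in Z$, every nonempty factor of $v^\omega$ is a prefix of a rotated power of $v$, so it has the verdict of $z$.

We show by induction on its length that every $p\in B^*$ is a factor of $v^\omega$ for some $v\in Z$. For the empty word, take $v=z$. Given such $p$ and $v$, and a letter $\sigma\in B$, choose a factor $v'$ of $v^\omega$ that starts with $\sigma$, contains $v$, and ends with $p$. Then $v'\in Z$, and $p\sigma$ is a factor of $(v')^\omega$.

Hence all words of $B^+$ have the same verdict. By (P1), all ultimately periodic words of $B^\omega$ then lie on the same side of $R$. Since $B^\omega\cap R$ and $B^\omega\setminus R$ are $\omega$-regular, one of them is empty. This is (P2), a contradiction, and the claim follows.

Let $k=|y|$, so that $k<\ell$. Give $s_k$ to $P$ and $s_\ell$ to the opponent, and add an edge from each to $s_1$. If $P$ moves forward, the play spells a power of $\bar z$ and exits, or spells $\bar z^\omega$, which $P$ wins. If the opponent moves forward, the play spells some $y^j\bar z$ and exits, or spells $y^\omega$, which the opponent wins. This gives (S2).

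From $s_1$, each player can keep the play in $\{s_1,\dots,s_\ell\}$ forever. So $s_1$ lies in the greatest solution of (1) and not in the least. This gives (S1).

*Case 3: only (P3) fails.* This case arises only for the basic library, and $z$ is accepting. Choose a letter $\sigma$ and an ultimately periodic $w$ with $\sigma w\in R$ and $w\notin R$. Take a tail for $\sigma w$ whose first two states are $\tau$ and $\tau'$. Put $\bar z=zz$. Give $s_1$ to the controller, with an added edge to $\tau'$. Give $s_\ell$ to the disturbance, with added edges to $s_1$ and $\tau$.

The residual is $R$ all along the path. The controller loses by moving to $\tau'$. The disturbance loses by moving to $\tau$, or by returning to $s_1$ forever. This gives (S2).

If $\tau'\in V$, then $s_1\in V$. Suppose that $\tau'\notin V$. If $V$ is a least solution, then the equations for $s_1,\dots,s_\ell$ are solved by the empty set, because of the edge back to $s_1$. So $s_1\notin V$ by Lemma II.1. If $V=\mathcal{RCI}(\Omega_1)$, then $\tau\notin V$, since its only edge leads to $\tau'$. Hence $s_\ell\notin V$. This gives (S1). ∎

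### D. Lower Bounds

Write $[n]=\{1,\dots,n\}$. For a monotone map $f:2^{[n]}\times2^{[n]}\to2^{[n]}$, let

$$G(f)=\nu Y.\,\mu X.\,f(X,Y),$$

where $\mu$ and $\nu$ denote least and greatest fixed points. Shields reduce the value of a whole reachability computation to that of one evaluation of $f$.

**Lemma V.6.** Let $z$ be a non-plain loop, let $f$ be monotone, and let $\emptyset\ne I\subseteq[n]$. Assume that $z$ is recessive or that $f$ does not depend on $Y$. Let $P$ be as in Definition V.1, with opponent $P'$. There is a system with $O(n)$ states, whose states, labels and initial state do not depend on $f$, such that:

1. $P'$ wins from $x_0$ if $G(f)\cap I\neq\emptyset$, and $P$ wins otherwise;
2. every call can be answered with at most one evaluation of $f$.

*Proof.* **Construction.** Let $z$ be a loop at $R=p^{-1}[\![\varphi]\!]$. Take $g$ from Lemma III.1, and a shield with its word $\bar z$ from Lemma V.5. All loops at $\emptyset$ and at $\Sigma^\omega$ are plain, so $R$ is neither of these. Hence there are tails, starting at states $\tau_P$ and $\tau_{P'}$, that are won from residual $R$ by $P$ and $P'$ respectively.

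For each $i\in[n]$, add:

- a path that spells $\bar z$, from a state $c_i$ to a *hub* $h_i$;
- a shield with entry $\alpha_i$ and exit $c_i$;
- a shield with entry $\beta_i$, whose exit starts a path that spells $g$ and leads to $c_i$.

Add a path from $x_0$ that spells $p\bar z$. Its last state belongs to $P'$ and has edges to the $\alpha_i$ with $i\in I$.

It remains to define the hubs. For $V\subseteq\mathbb S$, let $X_V=\{j:\alpha_j\in V\}$ and $Y_V=\{j:\beta_j\in V\}$. At $h_i$, player $P'$ can force $V$ exactly when

$$\tau_P\in V\quad\text{or}\quad\big(\tau_{P'}\in V\ \text{ and }\ i\in f(X_V,Y_V)\big).\tag{3}$$

This family is upward closed, contains $\mathbb S$ and omits $\emptyset$. So (2) defines a system.

**The winner.** In both strategies below, the player moves forward in every shield. By (S2), the residual is $R$ whenever the play arrives at some $\alpha_j$, $\beta_j$, $\tau_P$ or $\tau_{P'}$. Write $G=G(f)$.

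Suppose that $G\cap I\ne\emptyset$. Let $X^0=\emptyset$ and $X^{k+1}=f(X^k,G)$, so that the $X^k$ increase to $G$. Player $P'$ first chooses an index in $G\cap I$. At a hub $h_i$ with $i\in X^{k+1}\setminus X^k$, it forces

$$\{\tau_{P'}\}\cup\{\alpha_j:j\in X^k\}\cup\{\beta_j:j\in G\}.$$

It omits the $\beta_j$ if $f$ does not depend on $Y$.

A play with finitely many hub visits ends in a shield or its tails, or passes through $\tau_{P'}$, so $P'$ wins it. The index $k$ decreases at each move from a hub to some $\alpha_j$. So a play with infinitely many hub visits moves to a state $\beta_j$ infinitely often. This can happen only if the $\beta_j$ were not omitted, and then $z$ is recessive. After $p$, the trace is a product of loops with infinitely many terms $g$. It gets the dominant verdict, so $P'$ wins.

Now suppose that $G\cap I=\emptyset$. Let $Y^0=[n]$ and $Y^{k+1}=\mu X.f(X,Y^k)$, so that the $Y^k$ decrease to $G$. If $i\in Y^k\setminus Y^{k+1}$, then $i\notin f(Y^{k+1},Y^k)$. By (3), at $h_i$ player $P'$ cannot force the complement of

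$$\{\tau_P\}\cup\{\alpha_j:j\notin Y^{k+1}\}\cup\{\beta_j:j\notin Y^k\}.$$

So $P$ forces this set. The index $k$ never increases, and it decreases at each move from a hub to some $\beta_j$. A play with finitely many hub visits is won by $P$, as above. In any other play, (S2) shows that the trace ends with $\bar z^\omega$, read from residual $R$. So $P$ wins.

**Simulation.** The uncontrolled operators do not depend on $f$. By (3), a call to $\mathsf{Pre}^{\rm c}$ needs one evaluation.

Let $V$ be the answer to a controlled fixed-point call. By (S1) and Lemma II.1, the arguments determine $X_V$, $Y_V$ and the membership of $\tau_P$ and $\tau_{P'}$. The single value $f(X_V,Y_V)$ then determines the membership of every hub, through (1) and (3). The equations for the other states do not involve $f$, so Lemma II.1 determines the rest of $V$. ∎

The next lemma is a decision version of the bound of Parys [8]. It is proved in Appendix A.

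**Lemma V.7.** A deterministic algorithm that decides whether $G(f)=\emptyset$ for all monotone $f$ needs $\Omega(n^2/\log n)$ evaluations of $f$ in the worst case.

*Proof of Theorem V.1.* The upper bounds are Lemmas V.2–V.4. The lower bound in case 3 follows from Lemmas V.6 and V.7, with $I=[n]$ and $n=\Theta(N)$.

For the linear lower bound, take any non-plain loop. Given bits $\theta_1,\dots,\theta_n$, put $\theta_{n+1}=0$ and

$$f(X,Y)=[m+\theta_{m+1}],\qquad\text{where } m=\max(X\cup\{0\}).$$

This map is monotone and independent of $Y$, and evaluating it reads one bit. Moreover, $n\in G(f)$ if and only if all $n$ bits equal one. By Lemma V.6 with $I=\{n\}$, an algorithm for Problem V.1 computes the AND of $n$ bits with at most one read per call. This takes $\Omega(n)$ reads, even with bounded error. ∎

**Remark V.1.** The exponentially large input set in (2) is only a convenience. Consider $k$ calls of a deterministic algorithm on one of these systems. At each state, keep the input $\mathbb S$ and one input witnessing each answer; for $\mathcal R^{\rm c}$, take one that makes progress to the target. Keep also the $O(1)$ inputs used there by a winning strategy whose memory is the parity automaton. Deleting all other inputs changes neither the answers nor the winner at $x_0$. After renaming inputs state by state, the lower bound in case 3 therefore holds for systems with $O(N^2)$ inputs. □

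**Remark V.2.** It matters that calls return sets of states. Suppose a call returned all pairs $(x,u)$ with $\mathsf{Post}(x,u)\subseteq\Omega$. Then $N$ calls would reveal the entire transition relation. The nearly quadratic cost is thus specific to methods that, like the construction of a TLT, obtain only state sets from the solver. □

## VI. Examples

### A. Classification of Specifications

The table lists some formulae over the full alphabet $2^{\mathcal{AP}}$. The classes are the same for both libraries.

| Formula | Calls | Reason |
|---|---|---|
| $a\,\mathsf U\,b$, $\ \Box a$, $\ \Diamond a\wedge\Diamond b$ | constant | all loops are plain |
| $\Box\Diamond a$, $\ \Diamond\Box a$ | linear | the loop $\{a\}\emptyset$ violates (P2), but recessive loops are plain |
| $\Box(a\to\bigcirc b)$ | linear | the loop $\{a\}\{b\}$ violates (P1), but no loop is recessive |
| $\Box\Diamond a\wedge\Diamond\Box b$ | nearly quadratic | $\{a,b\}\{b\}$ is recessive and violates (P2) |
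| $\Box\Diamond a\to\Box\Diamond b$ | nearly quadratic | $\{a\}\emptyset$ is recessive and violates (P2) |
| $\Box\Diamond(a\wedge\bigcirc b)$ | nearly quadratic | $\{a\}\emptyset\{b\}$ is recessive and violates (P2) |

Both $\Box\Diamond a$ and $\Box\Diamond(a\wedge\bigcirc b)$ have deterministic Büchi automata, so the acceptance type does not determine the class. The formula $a\,\mathsf W\,b$ violates only (P3). It is linear for the basic library and constant for the extended one.

Among the specifications used in [1], the vehicle task $(a_1\mathsf Ua_2)\wedge\Box\neg a_3\wedge\Box\neg a_4$ is in the constant class. The formula $\Diamond\Box o_2$ is in the linear class.

### B. Cost of a Specification Update

Suppose that the patrolling task $\Box\Diamond c$ is updated with the safety rule $\Box(a\to\bigcirc b)$. Each formula alone is solved exactly with $O(N)$ calls.

For the conjunction, the dominant verdict at the initial residual is accepting. The loop $\{a\}\{b\}$ is rejecting and violates (P1). So a deterministic algorithm needs $\Omega(N^2/\log N)$ calls in the worst case. This remains true if it is given every set that Lemma V.3 computes for the two conjuncts, since those sets cost only $O(N)$ calls.

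## VII. Conclusions and Future Work

We have classified LTL formulae by the number of reachability calls that exact deterministic control synthesis needs on finite systems. A number of calls independent of the system, as in a TLT, can be exact precisely when all loops are plain. Otherwise the cost is linear or nearly quadratic, however the arguments of the calls are chosen.

Three questions remain open. We have not closed the logarithmic gap in the third class. For randomized algorithms in that class, we have proved only a linear lower bound. Finally, our hard systems are purpose-built, and restricted dynamics, such as linear systems with convex constraints, may have a different classification.

## Appendix A. Proof of Lemma V.7

Let $n$ be large, and put $t=\lceil4\log_2n\rceil$, $m=\lfloor n/8\rfloor$ and $r=\lfloor n/(8t)\rfloor$. We describe an adversary that answers $mr$ queries consistently with two monotone maps $f_0,f_1$, where $G(f_0)=\emptyset\ne G(f_1)$. Since $mr=\Omega(n^2/\log n)$, this proves the lemma. The weight argument follows Erdős and Selfridge [15].

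**The adversary.** There are $m$ phases of $r$ queries each. At the end of phase $k$, the adversary picks an element $d_k$. Let $D_k=\{d_1,\dots,d_k\}$. During phase $k$, the elements outside $D_{k-1}$ are *alive*. The adversary also keeps a family $\mathcal T$ of $t$-element sets, initially empty.

On a query $(X,Y)$, it does the following for $Z=X$ and for $Z=Y$. It *marks* the $t$ smallest alive elements outside $Z$, or all of them if there are fewer than $t$. If it found $t$ such elements, it adds their set to $\mathcal T$. It then answers with all $i\in[n]$ that are not excluded by one of these rules:

- **(E1)** some $T\in\mathcal T$ has $T\cap Y=\emptyset$, or has both $T\cap X=\emptyset$ and $\max T<i$;
- **(E2)** $i=d_l$ for an element already picked, $X\cap D_l=\emptyset$, and $Y\cap D_{l-1}=\emptyset$.

At the end of phase $k$, at least $n-m-2tr\geq n/2$ alive elements have not been marked in that phase. Among them, the adversary picks $d_k$ so as to minimize

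$$\Phi=\sum_{T\in\mathcal T}2^{|T\cap D_k|}.$$

Let $f_1$ be the map defined by the final rules. Let $f_0(X,Y)=f_1(X,Y)$ if $Y\cap D_m\neq\emptyset$, and $f_0(X,Y)=\emptyset$ otherwise. Both maps are monotone.

**Consistency.** Exclusions are never withdrawn, so it suffices to check inclusions. Suppose that $i$ was in the answer to $(X,Y)$ in phase $k$. By (E1), fewer than $t$ alive elements were outside $Y$, and fewer than $t$ alive elements below $i$ were outside $X$. A set added to $\mathcal T$ later consists of $t$ elements that were alive in phase $k$, so it cannot exclude $i$.

Furthermore, all alive elements outside $Y$ were marked, so $d_k\in Y$. Hence (E2) with $l>k$ does not apply. If $i$ was alive and outside $X$, then $i$ was marked, so $i\ne d_k$. Hence (E2) with $l=k$ does not apply either.

Thus $f_1$ agrees with all answers. Every query with a nonempty answer has $Y\cap D_m\neq\emptyset$, so $f_0$ agrees with them too.

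**The fixed point of $f_0$.** Let $G=G(f_0)$. If $G\cap D_{l-1}=\emptyset$, then (E2) gives $f_0([n]\setminus D_l,G)\subseteq[n]\setminus D_l$. So $G=\mu X.f_0(X,G)$ misses $D_l$. By induction, $G\cap D_m=\emptyset$. Therefore $G=f_0(G,G)=\emptyset$.

**The fixed point of $f_1$.** Each set enters $\mathcal T$ with weight one. Picking an element doubles the weights of the sets that contain it. Averaging over at least $n/2$ candidates shows that each pick multiplies $\Phi$ by at most $1+2t/n$. At the end,

$$\Phi\le 2mr\,(1+2t/n)^m\le n^2e^{t/4}<2^t.$$

So every $T\in\mathcal T$ meets $A=[n]\setminus D_m$. For $i\in A$, neither rule then excludes $i$ from $f_1(A\cap[i-1],A)$. By induction on $i$, we get $A\subseteq\mu X.f_1(X,A)$. Hence $\emptyset\neq A\subseteq G(f_1)$. ∎
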